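# The Storage Capacity of Order-Free Local Learning Rules with Semantically Correlated Patterns

Claude

*Autonomous unpublished manuscript*

Keywords: Hopfield model, storage capacity, local learning rules, Markov chains, exchangeability

AMS Subject Classification: 82C32, 60J10, 60K35

**Abstract**

We consider networks of $N$ neurons without self-couplings that have to store all given patterns as exact fixed points. At each neuron the pattern bits form an independent symmetric Markov chain with holding probability $p$. Löwe's generalized Hopfield model stores of order $N/\log N$ such patterns for every $p$, but its couplings depend on the order of the patterns. We show that this dependence cannot be removed. For $p>2/3$, every local learning rule that is invariant under reordering of the patterns stores only $O(\log N)$ of them, and this order is attained. The threshold is exact: for $p\le 2/3$ there are such rules, not necessarily symmetric, that store a positive power of $N$. The same holds for every $p$ if the chain is closed to a ring.

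## 1 Introduction

The Hopfield model [Ho82] stores patterns $\xi^1,\dots,\xi^M\in\{-1,1\}^N$ in the Hebbian couplings $J_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu$. McEliece, Posner, Rodemich and Venkatesh [MPRV87] proved that of order $N/\log N$ independent unbiased patterns can be fixed points of the retrieval dynamics. Löwe [Lö99] obtained this order for semantically correlated patterns, generated by a Markov chain in $\mu$, whatever the strength of the correlation. His couplings are

$$J_{ij}=\sum_{\mu,\nu}G_{\mu\nu}\,\xi_i^\mu\xi_j^\nu ,\tag{1}$$

where $G$ is the inverse of the covariance matrix of the chain.

The Hebb rule has two structural properties. It is *local*: $J_{ij}$ depends only on the bits seen by the neurons $i$ and $j$. It is also *order-free*: the couplings do not depend on how the patterns are numbered. The pseudo-inverse rule [PGD85] copes with correlations and is order-free, but it is not local, which is why (1) is preferred in [Lö99]. The rule (1) is local, but it has to be told which pattern follows which. Can the capacity theorem of [Lö99] be improved so that both properties are kept?

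A rule with both properties is an arbitrary function of four counters, which record how often the two neurons were in each of their joint states. This class contains the covariance rules, the nonlinear synapses of Sompolinsky [S86] and the Bayesian couplings of Knoblauch [K11]. Particular local rules for other kinds of correlation were proposed by Fontanari and Theumann [FT90] and by Kropff and Treves [KT07]. Optimization over local rules was studied by Dayan and Willshaw [DW91] and by Palm [P92], for additive rules and independent patterns. Benedetti et al. [BDFMO26] recently analyzed (1) for hierarchical data and pointed out that it presupposes knowledge of the correlation structure. We know of no earlier bound that separates order-free local rules from general local ones.

Our main result is such a separation, and it is exponential. If consecutive patterns have correlation above $1/3$, the capacity of the whole order-free class is of order $\log N$. Up to a constant, nothing in the class beats the rule that connects two neurons only when they agree in every pattern. For correlation at most $1/3$, including arbitrarily strong negative correlation, the capacity is at least a power of $N$.

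The Hebb rule itself fails above correlation $1/3$ because of crosstalk between neighboring patterns. That does not explain the theorem, since on a ring an order-free rule can cancel this crosstalk. The obstruction lies at the two ends of the chain. We show that crosstalk removed from the neighbors of a pattern in the middle reappears as crosstalk from the first and the last patterns.

Section 2 gives the definitions and the results. Section 3 contains the proofs.

## 2 The Setup and the Results

Fix $0<p<1$ and put $a=2p-1$. As in [Lö99], the *rows* $\xi_i=(\xi_i^1,\dots,\xi_i^M)$, $1\le i\le N$, are independent with law

$$\pi(x)=2^{-M}\prod_{\mu=1}^{M-1}(1+a\,x^\mu x^{\mu+1}),\qquad x\in\{-1,1\}^M.\tag{2}$$

The entries of a row are called letters. The *table* $n(y,x)$ of two rows lists, for each of the four pairs of signs, the number of positions $\mu$ at which $(y^\mu,x^\mu)$ equals that pair. An *order-free local rule* is a choice of couplings

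$$J_{ij}=f_{ij}\big(n(\xi_i,\xi_j)\big),\qquad i\ne j.$$

These are exactly the local rules that are invariant under permutations of the patterns. The real functions $f_{ij}$ are arbitrary and may depend on $i,j,N,M$ and $p$. We assume no bound on them and do not require $J_{ij}=J_{ji}$.

All patterns are stable on the event

$$A=\Big\{\xi_i^\nu\sum_{j\ne i}J_{ij}\xi_j^\nu>0\ \text{ for all } i\le N,\ \nu\le M\Big\}.$$

Self-couplings are left out because large ones make every configuration a fixed point.

**Theorem 2.1** *Let the rows have law (2) with $p>2/3$.*

1. *For every $\delta>0$ there are $K$ and $N_0$, depending only on $p$ and $\delta$, such that for $N\ge N_0$ and $M\ge K\log N$ every order-free local rule satisfies $P(A)\le\delta$.*
2. *If $M\le\gamma\log N$ with $\gamma<1/|\log(1-p)|$, the rule $J_{ij}=1_{\{\xi_i=\xi_j\}}$ satisfies $P(A)\to1$.*

Part 1 also limits local rules that are not order-free. If such a rule stabilizes the patterns in each of the $M!$ orders of presentation, then so does its average over the orders, which is order-free. Hence this event also has probability at most $\delta$.

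**Theorem 2.2** *In each of the following cases there are $\theta=\theta(p)>0$ and order-free local rules, not necessarily symmetric, such that $P(A)\to1$ whenever $M\le N^\theta$.*

1. *The rows have law (2) and $p\le2/3$.*
2. *The value $p\in(0,1)$ is arbitrary and the rows have the ring law $\pi(x)(1+ax^Mx^1)/(1+a^M)$.*

**Remark 2.3** Consider (1) with $G$ the identity or the inverse covariance matrix, and condition on $\xi_i=y$. Then $|J_{ij}|$ and $EJ_{ij}^2$ are $O(M)$. So if the mean of $y^\nu J_{ij}\xi_j^\nu$ is uniformly positive, Bernstein's inequality gives $P(A^c)\le NMe^{-cN/M}$. For Löwe's $G$ this mean is $1$. His rule therefore stores of order $N/\log N$ patterns without self-couplings as well.

For the Hebb rule the mean is

$$1+\sum_{\mu\ne\nu}a^{|\mu-\nu|}y^\mu y^\nu .\tag{3}$$

This is uniformly positive for $|a|<1/3$. For $a>1/3$ it is negative at a letter surrounded by long runs of the opposite sign. The $N/\log N$ bound for the Hebb rule in [Lö98], which is summarized in [Lö99] without a restriction on $p$, thus needs such a restriction.

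## 3 Proofs

The upper bound is proved in two stages. Lemmas 3.1–3.3 replace an arbitrary rule by a bounded one whose mean fields essentially have the correct signs. Lemmas 3.4 and 3.5 use the invariance of the table to derive linear relations between these mean fields. For $a>1/3$ the relations are incompatible with the signs.

**Proof of Theorem 2.1:** In part 2, $A$ holds as soon as every row occurs at least twice. Hence $P(A^c)\le N\exp(-(N-1)(1-p)^{M-1}/2)\to0$.

Suppose that part 1 fails for some $\delta\in(0,1)$. Then there is a sequence of rules with

$$N\to\infty,\qquad M/\log N\to\infty,\qquad P(A)>\delta .$$

All limits are taken along this sequence. Constants $c,C$ do not depend on $N$. The letter $\varepsilon$ denotes a quantity that tends to zero uniformly in rows and positions. All three may change from line to line.

A row is *balanced* if each sign occurs at least $M/8$ times at its even positions. This fails with probability at most $e^{-cM}$. The first lemma says that the table carries little information about any few letters.

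**Lemma 3.1** *Fix $r$. Let $y$ be balanced, $x\sim\pi$ and $n=n(y,x)$. For every set $I$ of at most $r$ positions and every function $0\le h\le1$,*

$$E\Big[h(n)\sum_{z\in\{-1,1\}^I}\big|P(x^I=z\mid n)-P(x^I=z)\big|\Big]\le\varepsilon\,Eh(n)+N^{-3}.$$

**Proof:** Split $h$ according to the sign of the difference. It then suffices to show, for each fixed $\eta>0$ and large $M$, that

$$|E[h\mid x^I=z]-Eh|\le C\eta\,Eh+e^{-c(\eta)M}.$$

Let $I'$ consist of the positions within distance $R$ of $I$. For $R=R(\eta,r)$ large, conditioning on $x^I$ changes the law of the letters outside $I'$ by a density in $[1-\eta,1+\eta]$. This follows from the formula $(1\pm a^d)/2$ for the $d$-step transition probabilities.

Let $W_\pm$ count the positions outside $I'$ with $y^\mu=\pm1$ and $x^\mu=1$. We may regard $h$ as a function of $W+W'$, where $W'$ is the bounded contribution of $I'$, and extend it by zero to $\mathbb Z^2$. It remains to replace $h(W+W')$ by $h(W)$, both with and without the conditioning.

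Call an even position outside $I'$ a coin if its two neighbors in $x$ differ. Given all other letters, the coins are independent and fair. Except with probability $e^{-cM}$, at least $cM$ coins contribute to each of $W_+$ and $W_-$. These counts are then shifted independent binomial variables. Outside a set of probability $e^{-c(\eta)M}$, a bounded shift changes their point probabilities by a factor in $[1-\eta,1+\eta]$. $\square$

We note two consequences for balanced $y$. First, for $|h|\le1$,

$$|E[h(n)x^\nu]|\le\varepsilon E|h(n)|+N^{-2}.\tag{4}$$

Second, call $y'$ a *rearrangement* of $y$ if it arises by cutting $y$ at no more than four places and permuting or reversing the pieces. Then $n(y',x)=n(y,x')$, where $x'$ is the inverse rearrangement of $x$. The law of $x'$ has a bounded density with respect to $\pi$ that depends on at most ten letters. Hence, for $0\le h\le1$,

$$|Eh(n(y',x))-Eh(n(y,x))|\le\varepsilon Eh(n(y,x))+N^{-2}.\tag{5}$$

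We now select one neuron. By independence, $\sum_i\operatorname{Var}P(A\mid\xi_i)\le\operatorname{Var}1_A\le1/4$. Fix $i$ whose term is at most $1/(4N)$. Call $y$ *good* if it is balanced and $P(A\mid\xi_i=y)\ge\delta/2$. Chebyshev's inequality gives

$$\pi(\text{not good})\le C/N.\tag{6}$$

Write $f_j=f_{ij}$, $J_j=J_{ij}$ and $P_y=P(\,\cdot\mid\xi_i=y)$. Sums over $j$ omit $i$. Put

$$Z_y(z)=\sum_jP_y(|J_j|>z).$$

For good $y$ let $T=T(y)>0$ be a median of $\|J\|=(\sum_jJ_j^2)^{1/2}$ under $P_y(\,\cdot\mid A)$. Let $\tilde J_j$ be $J_j$ clipped to $[-T,T]$, and set

$$B(y)=\sum_jE_y|\tilde J_j|=\int_0^TZ_y(z)\,dz,\qquad\Phi_\nu(y)=\sum_jE_y[\tilde J_j\xi_j^\nu].$$

**Lemma 3.2** *Let $y$ be good and $k=2\log(4e/\delta)$. Then $y^\nu\Phi_\nu\ge-CT$ for all $\nu$, and $y^\nu\Phi_\nu>T/4$ for all but at most $C$ exceptional $\nu$. Moreover $Z_y(T)\le k$ and $B/\sqrt{kN}\le T\le\varepsilon B$.*

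**Proof:** Both $A\cap\{\|J\|\le T\}$ and $A\cap\{\|J\|\ge T\}$ have $P_y$-probability at least $\delta/4$. Put $V=\sum_jE_y\tilde J_j^2/T^2$. The $J_j$ are independent under $P_y$, and $e^{-z}\le1-z/2$ on $[0,1]$. Therefore

$$\delta/(4e)\le E_y\exp\Big(-\sum_j\tilde J_j^2/T^2\Big)\le e^{-V/2}.$$

Thus $V\le k$, which gives $Z_y(T)\le k$ and $B\le\sqrt{kN}\,T$. The variable $y^\nu\sum_j\tilde J_j\xi_j^\nu$ has variance at most $kT^2$ and is positive with probability at least $\delta/4$. So its mean is at least $-CT$.

Choose $R$ with $(29/32)^R<\delta/8$. Suppose that $y^\nu\Phi_\nu\le T/4$ at positions $\nu_1,\dots,\nu_R$ with mutual distances at least $D$. The law of $(\xi_j^{\nu_r})_r$ is within $Ra^D$ of the uniform law in total variation. Independently for each $j$, and conditionally on the table, couple this vector maximally with a vector of fair signs $(\eta_j^r)_r$. These signs are then independent of all the tables. If $E_j$ is the event that the two vectors differ, Lemma 3.1 gives

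$$\sum_jE_y[\tilde J_j^2\,1_{E_j}]\le\kappa T^2,\qquad\kappa=kRa^D+\varepsilon .$$

So, except with probability $\kappa$, no $E_j$ occurs with $|J_j|>T$. In that case

$$\sum_jJ_j\xi_j^{\nu_r}=\sum_jJ_j\eta_j^r+U_r,\qquad U_r=\sum_j\tilde J_j(\xi_j^{\nu_r}-\eta_j^r).$$

Here $U_r$ has mean $\Phi_{\nu_r}$ and variance at most $4\kappa T^2$, so $P_y(y^{\nu_r}U_r\ge T/2)\le64\kappa$. Given couplings with $\|J\|\ge T$, the events $\{y^{\nu_r}\sum_jJ_j\eta_j^r\le-T/2\}$ are independent. By the Paley–Zygmund inequality each has probability at least $3/32$. Hence

$$\delta/4\le P_y(A,\ \|J\|\ge T)\le(29/32)^R+(64R+1)\kappa .$$

This is false if $D$ is a large constant and $N$ is large. So there are fewer than $RD$ exceptional positions. At any other position (4) yields $T/4\le\varepsilon B+T/N$, which is the last claim. $\square$

By (5), every rearrangement $y'$ of a good row $y$ satisfies

$$|Z_{y'}(z)-Z_y(z)|\le\varepsilon(1+Z_y(z))\qquad\text{for all }z\ge0.\tag{7}$$

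If $y'$ is good too, then

$$B(y')\le(1+\varepsilon)B(y)+\varepsilon T(y)+(k+1)T(y').$$

Since $T\le\varepsilon B$ for both rows, there is a sequence $\varepsilon_0\to0$ such that

$$|\log B(y')-\log B(y)|\le\varepsilon_0.\tag{8}$$

Choose integers $\ell$ with

$$\ell/\log N\to\infty,\qquad\ell\le\log^2N,\qquad\ell=o(M),\qquad\varepsilon_0\ell=o(\log N).$$

Let $\Lambda$ be the set of positions within distance $20\ell$ of $1$, $M/2$ or $M$. Two rows belong to the same *class* if they agree outside $\Lambda$ and have the same sum of letters.

**Lemma 3.3** *There is a function $\omega>0$, constant on classes, such that the set $\mathcal R$ of good rows with $N^{-1/10}\le\omega B\le N^{1/10}$ satisfies $\pi(\mathcal R^c)\le N^{-1+o(1)}$.*

**Proof:** Let $y\sim\pi$, and let $y^*$ be a conditionally independent copy of $y$ given its class. The list $((y^{*\mu}-y^\mu)/2)_{\mu\in\Lambda}$ has entries in $\{0,\pm1\}$ and sum zero.

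Any such list of length $m\ge4$ has a cyclic interval of length $\lfloor m/2\rfloor$ or $\lfloor m/2\rfloor+1$ with sum zero. Indeed, the cyclic intervals of length $\lfloor m/2\rfloor$ have average sum zero. We pass from one to the next by first adding and then deleting an entry, and each step changes the sum by at most one.

Split the list into this interval and its complement, and repeat until all parts have length at most three. The depth of the recursion is $O(\log\ell)$. Now replace $y$ by $y^*$ on the final parts, one at a time, in depth-first order. This gives a path from $y$ to $y^*$ of at most $|\Lambda|$ transpositions. Each row on the path equals $y^*$ on a set $I\subset\Lambda$ and $y$ elsewhere. The set $I$ is a union of $O(\log^2\ell)$ intervals, and $y$ and $y^*$ have the same sum over $I$.

Fix such a set $I$. On the pairs $(y,y^*)$ with equal sums over $I$, exchanging the letters in $I$ is an involution. It preserves the class and changes probabilities by a factor at most $e^{O(\log^2\ell)}$. There are $e^{O(\log^3\ell)}=N^{o(1)}$ possible sets $I$. By (6), the whole path is therefore good except with probability $N^{-1+o(1)}$. In that case (8) gives $B(y)/B(y^*)=N^{o(1)}$.

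In each class fix a $y^*$ that minimizes the conditional failure probability. Put $\omega=1/B(y^*)$ if this row is good, and $\omega=1$ otherwise. $\square$

We need a truncation that varies little under rearrangements. Let $\vartheta(z)=\min\{1,(z-2k)^+\}$. For $y\in\mathcal R$ define

$$F_y(n)=\omega(y)\sum_j\operatorname{sgn}f_j(n)\int_0^{|f_j(n)|}\vartheta(Z_y(z))\,dz,\qquad\tau(y)=\omega(y)T(y).$$

Set both to zero outside $\mathcal R$. From now on $y$ and $x$ are independent with law $\pi$, and

$$F=F_y(n(y,x)),\qquad\Psi_\nu(y)=E[Fx^\nu\mid y].$$

The integrand vanishes for $z\ge T$, so

$$|F|\le N^2,\qquad E[\,|F|\mid y]\le N^{1/10}.\tag{9}$$

The $j$-th summand of $F_y/\omega$ differs from $\tilde J_j$ by at most $T$. The expected absolute differences add up to $\int_0^TZ_y(1-\vartheta(Z_y))\,dz\le(2k+1)T$. Hence (4) gives $|\Psi_\nu-\omega\Phi_\nu|\le\varepsilon\tau$ on $\mathcal R$.

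By averaging, we can fix a position $\nu$ within distance $\ell$ of $M/2$ with $E[\tau;\ \nu\text{ exceptional}]\le CE\tau/\ell$. Lemma 3.2 then gives

$$E(y^\nu\Psi_\nu)^-=o(E\tau),\qquad E[y^\nu\Psi_\nu]\ge E\tau/5,\qquad y^1\Psi_1\ge-C\tau .\tag{10}$$

Put

$$\Theta=E\big[\tau+|\Psi_1|+|\Psi_\nu|\big].$$

Lemmas 3.2 and 3.3 show that $\Theta\ge cN^{-3/5}$. We shall reach a contradiction by proving $\Theta=o(\Theta)$.

The bond $b$ joins the positions $b$ and $b+1$. A set $\mathcal C$ of at most three bonds is *admissible* if they lie within $15\ell$ of $M/2$ and at mutual distances at least $3\ell$. Let $E_{\mathcal C}$ refer to the law of $(y,x)$ with the factors

$$\rho_b=(1+ay^by^{b+1})(1+ax^bx^{b+1}),\qquad b\in\mathcal C,$$

removed. Its density with respect to $\pi\otimes\pi$ is bounded above and below. The rows now consist of independent pieces with $2|\mathcal C|+2$ *ends* in all. At each end we read the pairs $(y^\mu,x^\mu)$ inwards.

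**Lemma 3.4** *Let $H$ be a fixed function of the first $r$ pairs at each end. Permuting the roles of the ends in $H$ changes $E_{\mathcal C}[FH]$ by $o(\Theta)$, uniformly in admissible $\mathcal C$.*

**Proof:** It suffices to exchange two ends. We use a block switch of the kind employed by Diaconis and Freedman [DF80]. Let $t$ be the first depth in $(r,\ell]$ at which the two ends show the same pair. Each pair takes each value with probability at least $c$ given all the others. So $t$ exists except with probability $e^{-c\ell}$, and this exception contributes $o(\Theta)$ by (9).

Exchange the first $t$ pairs of the two ends. This is a measure-preserving involution. It preserves the table $n$ and takes $y$ to a rearrangement $y'$ in the same class. It remains to show that $E_{\mathcal C}|F_y(n)-F_{y'}(n)|=o(\Theta)$.

Given $y$, there are at most $\ell$ candidates for $y'$. Each is obtained by a bijection that changes $\pi$ by a bounded factor. By (9) and Lemma 3.3, the case $y\in\mathcal R$, $y'\notin\mathcal R$ contributes at most $C\ell N^{1/10}N^{-1+o(1)}=o(\Theta)$. The opposite case is symmetric.

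If both rows are in $\mathcal R$, then (7) gives

$$|\vartheta(Z_y(z))-\vartheta(Z_{y'}(z))|\le\varepsilon\,1_{\{k<Z_y(z)\le4k\}},$$

a bound that does not depend on $t$. This case contributes at most

$$C\varepsilon\,E\Big[1_{\mathcal R}\,\omega\int_0^TZ_y\,1_{\{Z_y\le4k\}}\,dz\Big]\le C\varepsilon E\tau=o(\Theta).\qquad\square$$

The lemma also lets us move observables along the rows. Let $|\mathcal C|\le1$, and let $H'_b$ be a fixed function of the letters near an uncut bond $b$, with $\mathcal C\cup\{b\}$ admissible. If $\mathcal C\cup\{b,b'\}$ is admissible, then

$$E_{\mathcal C}[FHH'_b]=E_{\mathcal C\cup\{b,b'\}}[FHH'_b\rho_b\rho_{b'}].$$

By permuting the four new ends, we may *reflect $H'_b$ or move it to $b'$ at cost $o(\Theta)$*. A move to a nearby bond is made by way of a distant one.

A *test function* is a function of finitely many initial letters of a one-sided sequence of signs. Its mean $E\varphi$ is taken under the stationary chain. Let $\psi$ be the constant test function $1$. To each test function $\varphi$ attach two commuting symbols $\varphi_0,\varphi_1$ that depend linearly on $\varphi$. Placed at an end, $\varphi_0$ stands for $\varphi$ applied to the $y$-letters read there. The symbol $\varphi_1$ stands for the same value times the first $x$-letter.

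Cut the bonds $b_0=\nu-1$ and $b_1=b_0+5\ell$. For a monomial $m$ of degree six, place its factors at the six ends and set

$$L(m)=\Theta^{-1}E_{\{b_0,b_1\}}[Fm].$$

By Lemma 3.4 the placement matters only up to $o(1)$. So, up to $o(1)$, $L$ is a linear functional on homogeneous polynomials of degree six. Call a polynomial *odd* if each of its monomials has an odd number of subscripts $1$. Write

$$g(\varphi,\chi)=\varphi_0\chi_0+a\varphi_1\chi_1,$$

$$s=(\chi_1\varphi_0+a\chi_0\varphi_1)\,\varphi'_0\varphi''_0,\qquad s'=g(\varphi,\chi)\,\varphi'_1\varphi''_0,$$

$$H(y)=\frac{\chi(y^\nu,y^{\nu+1},\dots)\,\varphi(y^{\nu-1},y^{\nu-2},\dots)}{1+ay^{\nu-1}y^\nu}\;\varphi'(y^1,y^2,\dots)\,\varphi''(y^M,y^{M-1},\dots).$$

**Lemma 3.5** *Along a subsequence there is a linear functional $\lambda$ on odd homogeneous polynomials of degree four with the following properties.*

1. *$\lambda(s)=\lim\Theta^{-1}E[\Psi_\nu H]$ and $\lambda(s')=\lim\Theta^{-1}E[\Psi_1H]$.*
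2. *$\lim L(g(\zeta,\zeta')m)=E\zeta\,E\zeta'\,\lambda(m)$ for all test functions $\zeta,\zeta'$.*
3. *$\lambda$ vanishes on every monomial in which two factors come from test functions of mean zero.*

**Proof:** Put

$$\Gamma_b=\frac{\zeta(y^b,y^{b-1},\dots)\,\zeta'(y^{b+1},y^{b+2},\dots)}{1+ay^by^{b+1}},$$

so that $E\Gamma_b=E\zeta\,E\zeta'$. A factor $g$ placed across a cut restores the bond of $x$. The bracket in $s$ restores it and multiplies by $x^\nu$. So, for the natural placements,

$$L(g(\zeta,\zeta')s)=\Theta^{-1}E[\Psi_\nu H\Gamma_{b_1}],\qquad L(g(\zeta,\zeta')s')=\Theta^{-1}E[\Psi_1H\Gamma_{b_1}].$$

Moving the observable, we may replace $\Gamma_{b_1}$ by the average of $\Gamma_b$ over $10\ell\le b-b_0<11\ell$. For each $\eta>0$, this average is within $\eta$ of its mean except with probability $e^{-c(\eta)\ell}$. By (9), replacing it by its mean costs at most $C\eta+o(1)$.

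The sequences in assertion 1 are bounded by the definition of $\Theta$. Test functions form a space of countable dimension, so these sequences converge along a common subsequence. As $a\ne1$, the polynomials $s$ span all monomials with one subscript $1$. As $a\ne0$, the polynomials $s'$ then supply those with three. This proves 1 and 2, with $\lambda(m)=\lim L(g(\psi,\psi)m)$.

For 3, let $e,e'$ have mean zero. Write $\varphi^\perp=(-a\varphi_1,\varphi_0)$ and $d=\psi_0e_1-\psi_1e_0$. Direct expansion gives, for $i,j\in\{0,1\}$,

$$g(\psi,\psi)e_i=g(\psi,e)\psi_i+d\,\psi_i^\perp,\qquad a\,d\,e'_j=g(e,e')\psi_j^\perp-g(\psi,e')e_j^\perp .$$

Consequently

$$a\,g(\psi,\psi)\,e_ie'_j=a\,g(\psi,e)\,\psi_ie'_j+g(e,e')\,\psi_i^\perp\psi_j^\perp-g(\psi,e')\,\psi_i^\perp e_j^\perp .$$

Multiply by the two remaining factors of the monomial and apply $L$. Every $g$ is then multiplied by an odd polynomial. By assertion 2, each term on the right tends to zero. $\square$

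We can now finish the proof. Call a nonnegative test function of mean one a *density*. Put

$$\alpha(\varphi)=\lambda(\varphi_1\psi_0^3),\qquad\beta(\varphi)=\lambda\big(\psi_1(\varphi-\psi)_0\psi_0^2\big).$$

For densities, Lemma 3.5(3) gives

$$\lambda(\chi_1\varphi_0\varphi'_0\varphi''_0)=\alpha(\chi)+\beta(\varphi)+\beta(\varphi')+\beta(\varphi'').$$

With $u=\alpha+a\beta$, $v=a\alpha+\beta$ and $w=(1+a)\beta$ we obtain

$$\lambda(s)=u(\chi)+v(\varphi)+w(\varphi')+w(\varphi''),\qquad a\,u=v-(1-a)\,w.\tag{11}$$

Here $v$ is the crosstalk from the neighbors of the pattern $\nu$, and $w$ is the crosstalk from an end of the chain.

For a sign $\sigma$ and a density $\tilde\varphi$, define the density

$$[\sigma\tilde\varphi](z^1,z^2,\dots)=\frac{2\cdot1_{\{z^1=\sigma\}}\,\tilde\varphi(z^2,z^3,\dots)}{1+a\sigma z^2},$$

and take $\chi=[\sigma\tilde\varphi]$. Reflecting the middle factor of $H$ about the position $\nu$ interchanges $\varphi$ and $\tilde\varphi$. This operation fixes $x^\nu$ and consists of a reflection about a bond followed by a move. It therefore leaves $\lambda(s)$ unchanged, and so

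$$u([\sigma\tilde\varphi])+v(\varphi)=u([\sigma\varphi])+v(\tilde\varphi).$$

Hence there are numbers $\kappa_+,\kappa_-$ with

$$u([\sigma\varphi])=\kappa_\sigma+v(\varphi)\qquad\text{for all densities }\varphi.\tag{12}$$

For this choice of $\chi$, the function $H$ is nonnegative and supported on $\{y^\nu=\sigma\}$. By (10) and Lemma 3.5(1), $\sigma\lambda(s)\ge0$. That is,

$$\sigma\big(\kappa_\sigma+v(\tilde\varphi)+v(\varphi)+w(\varphi')+w(\varphi'')\big)\ge0\tag{13}$$

for both signs and all densities.

Let $\Delta=\kappa_+-\kappa_-$, and let osc denote supremum minus infimum over densities. By (13), $v$ and $w$ are bounded and

$$\Delta\ge2\operatorname{osc}v+2\operatorname{osc}w\ge0 .$$

On the other hand, (12) and (11) give

$$a(\Delta+\operatorname{osc}v)\le a\operatorname{osc}u\le\operatorname{osc}v+(1-a)\operatorname{osc}w .$$

Together these yield

$$a\Delta\le(1-a)(\operatorname{osc}v+\operatorname{osc}w)\le\frac{1-a}{2}\,\Delta .$$

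Since $a>1/3$, we get $\Delta=0$, and $u,v,w$ are constant. By (13), $\lambda(s)=0$ for densities, and hence for all test functions. Thus $\lambda$ vanishes on all monomials with one subscript $1$. In particular $E[y^\nu\Psi_\nu]=o(\Theta)$, and (10) shows that $E\tau$ and $E|\Psi_\nu|$ are $o(\Theta)$.

It remains to treat $\Psi_1$. Let $e$ be the test function that returns the first letter. By Lemma 3.5(1), Lemma 3.5(3) and the vanishing just proved,

$$\lim\Theta^{-1}E[y^1\Psi_1]=\lambda\big((g(\psi,\psi)+a\,g(e,e))\,e_1\psi_0\big)=a\lambda(\psi_1^2e_1\psi_0)=\lambda\big(g(\psi,e)\psi_1\psi_0\big).$$

The last expression equals $\lim L\big(g(\psi,e)\,g(\psi,\psi)\psi_1\psi_0\big)$, which is zero by Lemma 3.5(2). By (10), $E|\Psi_1|\le E[y^1\Psi_1]+CE\tau=o(\Theta)$. Altogether $\Theta=o(\Theta)$, a contradiction. $\square$

**Proof of Theorem 2.2:** The auxiliary notation of the last proof is no longer in use. It suffices to find, for all large $M$, a function $f$ of the table such that

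$$|f|\le M^C,\qquad y^\nu E[f(n(y,x))x^\nu]\ge M^{-C}\quad\text{for all }y\text{ and }\nu,\tag{14}$$

with $C=C(p)$. Hoeffding's inequality then gives $P(A^c)\le NM\exp(-(N-1)M^{-4C}/2)$. Bounded values of $M$ are covered by the rule $1_{\{\xi_i=\xi_j\}}$, and $a=0$ is covered by the Hebb rule.

*The chain with $p<2/3$ and $a\ne0$.* We use a family of rules that reweight $x$ according to its sum of letters. An extreme member of the family has the right mean fields but is exponentially large. We approximate these fields by derivatives at the Hebb rule, in the spirit of Barvinok's interpolation method [B16].

For $m$ near $0$ put $v=1-m^2$ and $X^\mu=x^\mu-m$. Define $b$ near $a$, and $\beta$, by

$$v=\frac{b(1-a)^2}{a(1-b)^2},\qquad\beta=-\frac{am(1-b)^2}{(1-a)(1-ab)} .$$

Then

$$m^2=\frac{(a-b)(1-ab)}{a(1-b)^2},\qquad q:=-\beta m=\frac{a-b}{1-a},\qquad\beta^2v=\frac{b(a-b)}{1-ab}.\tag{15}$$

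For any two letters,

$$1+\frac bvXX'=c_m(1+axx')(1+\beta X)(1+\beta X'),\qquad c_m=\frac{1-ab}{(1+a)(1-b)}.\tag{16}$$

To check this, multiply by $1-axx'$, use $xX=v-mX$, and compare the coefficients of $1$, $X+X'$ and $XX'$.

Let

$$\pi_m(x)=\prod_\mu\frac{1+mx^\mu}2\prod_{\mu<M}\Big(1+\frac bvX^\mu X^{\mu+1}\Big).$$

This is a stationary Markov chain with $E_m[X^{\mu+1}\mid X^\mu]=bX^\mu$. Since $X^2=v-2mX$, for $i\le j\le k\le l$ we have

$$E_mX^iX^j=vb^{j-i},\qquad E_mX^iX^jX^k=-2mvb^{k-i},$$

$$E_mX^iX^jX^kX^l=v^2b^{j-i+l-k}+4m^2vb^{l-i}.$$

Define

$$D_m(x)=c_m^{M-1}\prod_\mu(1+mx^\mu)(1+\beta X^\mu)^2,\qquad f_m=v^{-1}D_m(x)\sum_\mu y^\mu X^\mu .$$

The function $f_m$ depends only on the table. By (16), $D_m\pi=(1+\beta X^1)(1+\beta X^M)\pi_m$. The moment formulas therefore give $E[f_mx^\nu]=\sum_\mu K_b(\nu,\mu)y^\mu$, where, with $i=\min(\nu,\mu)$ and $j=\max(\nu,\mu)$,

$$K_b(\nu,\mu)=b^{j-i}-q\,(b^{\mu-1}+b^{M-\mu})+2q\,(b^{j-1}+b^{M-i})+\frac{a-b}{1-ab}\,b^{M-j+i}+2q^2b^{M-1}.$$

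This expression is analytic in $|b|<1$. Its absolute row sums are bounded on compact subsets of the disc, uniformly in $M$. At $b=0$ we have $q=a/(1-a)$ and

$$K_0(\nu,\nu)-\sum_{\mu\ne\nu}|K_0(\nu,\mu)|\ge1-\frac{2|a|}{1-a}.\tag{17}$$

The right side is positive for $-1<a<1/3$.

The map $z=(a-b)/(1-ab)$ is an automorphism of the unit disc that takes $b=a$ to $0$ and $b=0$ to $a$. By Cauchy's estimates, the Taylor series of $K$ in $z$ converges at $z=a$ in the maximal row-sum norm, uniformly in $M$. So for some $d=d(p)$, the Taylor polynomial of degree $d$, evaluated at $z=a$, satisfies (17) with half the margin.

By (15), $z$ is an analytic function of $m^2$ with nonzero derivative at $0$. The value of the Taylor polynomial can therefore be written as $\sum_{r\le2d}\gamma_r\,\partial_m^rK_{b(m)}|_{m=0}$, with coefficients $\gamma_r$ that depend only on $p$. Take

$$f=\sum_{r\le2d}\gamma_r\,\partial_m^rf_m\big|_{m=0}.$$

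Then $|f|\le CM^{2d+1}$, and $y^\nu E[fx^\nu]$ is bounded below by a positive constant. This proves (14).

*The ring.* Multiply $D_m$ by $c_m(1+a^M)$. Its product with the ring law is then $(1+bX^1X^M/v)\pi_m$. The same moment formulas give

$$K_b(\nu,\mu)=b^{j-i}+b^{M-j+i}+\frac{2(a-b)(1-ab)}{(1-a)^2}\,b^{M-1}.$$

Now $K_0$ is the identity matrix, so the preceding argument works for every $a\ne0$.

*The chain with $p=2/3$.* Let $S=\sum_\mu y^\mu x^\mu$ and $f=S+S^3/M^2$. With $\kappa$ denoting the joint fourth cumulant,

$$y^\nu E[fx^\nu]=\Big(1+\frac{3ES^2}{M^2}\Big)h+\frac{y^\nu\kappa(x^\nu,S,S,S)}{M^2},\tag{18}$$

where $h$ is the Hebbian mean (3). Setting $y^\mu=0$ outside $\{1,\dots,M\}$, we have

$$h=\sum_{\mu\in\mathbb Z,\ \mu\ne\nu}3^{-|\mu-\nu|}(1+y^\mu y^\nu)\ge0 .$$

For $i\le j\le k\le l$, the cumulant of $x^i,x^j,x^k,x^l$ equals $-2\cdot3^{\,i+j-k-l}$. So the cumulant in (18) is a bounded sum, and its terms with an index far from $\nu$ have uniformly small total.

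Consider the two-sided infinite row with $y^\nu=1$ and all other letters $-1$. There $S=2x^\nu-U$ with $U=\sum_\mu x^\mu$. Summing geometric series, the cumulants with $0,1,2,3$ arguments $U$ and all other arguments $x^\nu$ are $-2,-4,-8,-22$. Hence $\kappa(x^\nu,S,S,S)=-16+48-48+22=6$.

It follows that there is an $R$ with the following property. If all $2R$ positions within distance $R$ of $\nu$ exist and carry the letter $-y^\nu$, then (18) is at least $5/M^2$. In every other case $h\ge3^{-R}$, and the same bound holds for large $M$. Since $|f|\le2M$, this proves (14). $\square$

**Remark 3.6** We have not determined the best constant in Theorem 2.1. Nor have we determined the best exponent in Theorem 2.2 for $|a|\ge1/3$. Both theorems concern exact stability and make no claim about storage behind energy barriers in the sense of Newman [N88].
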